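# A Square Root of a Logarithm Is Sufficient and Necessary for Decentralized Optimization under Similarity

Claude

*Autonomous unpublished manuscript*

## Abstract

We study decentralized minimization of $L$-smooth, $\mu$-strongly convex functions with average second-order similarity $\delta$. The best known communication complexity, attained by Accelerated-SPDO, exceeds the known lower bound by a factor $\log(L/\mu)$. We show that this factor can be reduced but not removed.

First, we give a method that replaces it by $\sqrt{\log(eL/\delta)}$ whenever $\delta/\mu\ge\log(eL/\delta)$. The method uses the same assumptions, keeps the optimal computational complexity, and also improves the convex case. Second, we prove a lower bound for span algorithms that contains the same square root of a logarithm. For every fixed spectral gap, the two bounds agree up to a constant when $\log(eL/\delta)\le\delta/\mu\le(L/\delta)^{1/4}$ and $L/\delta$ is large.

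## 1. Introduction

In decentralized optimization, $n$ nodes minimize the average of their local functions by exchanging vectors along the edges of a graph. When the local functions have similar curvature, local computation can replace much of the communication. The number of rounds is then governed by the similarity constant $\delta$, which may be far smaller than the smoothness constant $L$.

Let $1-\rho$ be the spectral gap of the network. Tian et al. (2022) proved that $\Omega\big(\sqrt{\delta/(\mu(1-\rho))}\log(1/\epsilon)\big)$ rounds are necessary. Takezawa et al. (2025) came within a factor $\log(L/\mu)$ of this bound with Accelerated-SPDO, which also uses an optimal number of gradients. The extra factor arises because every iteration runs gossip to high accuracy. With a central server, no such factor is needed (Kovalev et al., 2022; Jiang et al., 2024).

This leaves the following question: *Under similarity, how must the communication complexity of a decentralized method depend on $L$?* Our answer is expressed through
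$$\ell:=\log(eL/\delta)$$
and is summarized in Table 1. The contributions are as follows.

- We propose **Accelerated Penalized Proximal Decentralized Optimization (Accelerated-PPDO)**. For $\delta/\mu\ge\ell$, its communication overhead is $\sqrt\ell$ instead of $\log(L/\mu)$. Its computational complexity is optimal.
- In the convex case, the overhead in the leading term drops from $\log\max\{L/\delta,\delta D^2/\epsilon\}$ to $\sqrt\ell$, where $D$ is the initial distance to a solution. In particular, it no longer grows as $\epsilon\to0$.
- We prove that the factor $\sqrt\ell$ is necessary for span algorithms on every sufficiently large graph of bounded degree, in the regime of Table 1. Hence these algorithms cannot attain the bound of Tian et al. (2022) under average similarity.

**Table 1.** Complexities in the strongly convex case with $\mu\le\delta$. A common factor $\log(1/\epsilon)$ is omitted.

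| Algorithm | Reference | # Communication | # Computation |
|---|---|---|---|
| OPAPC | Kovalev et al. (2020) | $\mathcal O\big(\sqrt{\tfrac{L}{\mu(1-\rho)}}\big)$ | $\mathcal O(\sqrt{L/\mu})$ |
| Accelerated SONATA$^{(a)}$ | Tian et al. (2022) | $\mathcal O\big(\sqrt{\tfrac{\delta_{\max}}{\mu(1-\rho)}}\log\tfrac{L}{\delta_{\max}}\log\tfrac{\delta_{\max}}{\mu}\big)$ | exact subproblems |
| Accelerated-SPDO | Takezawa et al. (2025) | $\mathcal O\big(\sqrt{\tfrac{\delta}{\mu(1-\rho)}}\log\tfrac L\mu\big)$ | $\mathcal O(\sqrt{L/\mu})$ |
| **Accelerated-PPDO** | Theorems 1, 2 | $\mathcal O\big(\sqrt{\tfrac{\delta\ell}{\mu(1-\rho)}}+\tfrac{\ell}{\sqrt{1-\rho}}\big)$ | $\mathcal O(\sqrt{L/\mu})$ |
| Lower bound | Tian et al. (2022) | $\Omega\big(\sqrt{\tfrac{\delta}{\mu(1-\rho)}}\big)$ | |
| **Lower bound**$^{(b)}$ | Theorem 3 | $\Omega\big(\sqrt{\tfrac{\delta\ell}{\mu}}\big)$ | |

(a) $\delta_{\max}\ge\delta$ bounds $\|\nabla^2f_i-\nabla^2f\|$ for every node. (b) For fixed $\rho$, large $\ell$, and $\ell\le\delta/\mu\le(L/\delta)^{1/4}$.

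**Notation:** Capital letters such as $X=(x_1,\dots,x_n)$ denote one vector per node. We use the inner product $\langle X,Y\rangle=\frac1n\sum_i\langle x_i,y_i\rangle$ and identify $x\in\mathbb R^d$ with $(x,\dots,x)$. Then $X=\bar x+X^\perp$ is an orthogonal decomposition, where $\bar x=\frac1n\sum_ix_i$.

## 2. Related Work

**Methods Exploiting Similarity:** DANE (Shamir et al., 2014) lets each node minimize its own function, corrected by a linear term and a proximal term. Kovalev et al. (2022) and Jiang et al. (2024) obtained optimal rates with a server. On general graphs, SONATA (Sun et al., 2022) estimates the linear term by gradient tracking, and it was accelerated by Tian et al. (2022) and Cao et al. (2025). The closest work is Takezawa et al. (2025), which builds on the scheme of Monteiro and Svaiter (2013). We keep their tracking update and the overall shape of their outer loop.

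**Penalty Methods and Sliding:** Consensus penalties have been used without similarity, for example by Li et al. (2020) and Arjevani et al. (2020). Our subproblem solver is a form of accelerated gradient sliding (Lan and Ouyang, 2022; Kovalev et al., 2022). Paying for dual or tracking errors with the slack in the smooth convexity inequality appears in Kovalev et al. (2020) and Li and Lin (2024). What is new in our method is the use of a penalty to push the proximal parameter below $\delta$.

**Lower Bounds:** Arjevani and Shamir (2015) split Nesterov's chain function into its odd and even links. Scaman et al. (2017) and Tian et al. (2022) place the two parts on distant nodes.

Recently, Kovalev et al. (2026) and Yarmoshik and Klimenko (2026) used expanders to show that a logarithm is unavoidable when complexity is measured by the condition number of $f$ alone. Their mechanism, the large diameter of an expander, gives no extra factor in terms of $\delta$. Placing a chain of global smoothness $L_f$ on a fraction $p$ of the nodes gains a distance $\mathcal O(\log(1/p))$, but raises $\delta$ to order $L_f/\sqrt p$. Our construction keeps the odd–even splitting, but it is non-quadratic and uses all nodes.

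## 3. Problem Setup

The nodes of an undirected graph minimize $f:=\frac1n\sum_{i=1}^nf_i$ over $\mathbb R^d$, and only node $i$ has access to $f_i$. We fix a minimizer $x^\star$ and a starting point $x_0$, and write $D:=\|x_0-x^\star\|$ and $h_i:=f-f_i$. The assumptions are those of Takezawa et al. (2025).

**Assumption 1 (Convexity and Smoothness).** Every $f_i$ is $L$-smooth and $\mu$-strongly convex, with $\mu\ge0$.

**Assumption 2 (Similarity).** The number $\delta>0$ satisfies $\mu\le\delta\le L$ and
$$\frac1n\sum_{i=1}^n\|\nabla h_i(x)-\nabla h_i(y)\|^2\le\delta^2\|x-y\|^2\quad\text{for all }x,y.$$

This inequality always holds with $\delta=L$. If it holds with a constant below $\mu$, we take $\delta=\mu$.

**Assumption 3 (Spectral Gap).** The matrix $W$ is symmetric and has unit row sums. For $i\ne j$, $W_{ij}=0$ unless $i$ and $j$ are adjacent. For some $\rho\in[0,1)$, we have $\|WX^\perp\|\le\rho\|X^\perp\|$ for all $X$.

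Let $F(X):=\frac1n\sum_if_i(x_i)$. In our inner product, $\nabla F(X)=(\nabla f_i(x_i))_i$, and $F$ is $L$-smooth and $\mu$-strongly convex. Assumption 2 says that
$$\mathcal H(x):=(\nabla h_i(x))_i=-(\nabla F(x))^\perp$$
is $\delta$-Lipschitz on $\mathbb R^d$.

**Evaluation Metric:** We count communication rounds and gradient evaluations per node. In our method, a round is one multiplication by $W$, so each node sends one vector. As in Takezawa et al. (2025), node $i$ is given $\nabla h_i(x_0)$ at the start, and accuracy is measured at the average iterate. Computing these initial values takes one pass over the network.

## 4. Accelerated Penalized Proximal Decentralized Optimization Method

In Accelerated-SPDO, the nodes solve their subproblems independently. Their solutions drift apart, and controlling this drift requires a proximal parameter $\lambda\gtrsim\delta$.

We instead couple the subproblems by a consensus penalty of strength $\tau$. This has two effects:

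- The requirement becomes $\lambda\gtrsim\delta^2/\tau$.
- Solving the subproblem now needs $\mathcal O(\sqrt{\tau/\lambda})=\mathcal O(\delta/\lambda)$ gossip calls, each of only constant accuracy.

The tracking update already costs as much as $\ell$ such calls. We can therefore take $\lambda=\delta/\ell$ without changing the order of the communication per iteration. This divides the number of iterations by $\sqrt\ell$.

**Gossip:** For $\eta\in(0,\frac12]$, let $\mathcal M_\eta$ be Chebyshev-accelerated gossip (Scaman et al., 2017). It is self-adjoint, fixes consensus vectors, and satisfies $\|\mathcal M_\eta X^\perp\|\le\eta\|X^\perp\|$. It costs at most $\lceil\log(2/\eta)/\sqrt{1-\rho}\,\rceil$ rounds (Lemma 1).

**Coefficients:** For $\beta>0$ and $0\le\sigma\le\beta$, the *$(\beta,\sigma)$-coefficients* are defined by $A_0=0$, $a_{t+1}>0$, and
$$A_{t+1}=A_t+a_{t+1},\quad B_t=1+\sigma A_t,\quad 2\beta a_{t+1}^2=A_{t+1}B_{t+1},\quad \theta_t=\frac{a_{t+1}B_t}{a_{t+1}B_t+A_tB_{t+1}}.$$
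They are used in the standard accelerated recursion
$$y_t=(1-\theta_t)x_t+\theta_tv_t,\qquad v_{t+1}=\frac{B_tv_t+\sigma a_{t+1}y_t-a_{t+1}g_t}{B_{t+1}}.\tag{1}$$

**Definition 1.** A pair $(x,g)$ is a *$\lambda$-step* for $\Phi$ at $y$ if, for all $u$,
$$\Phi(u)\ge\Phi(x)+\langle g,u-y\rangle+\frac\lambda2\|x-y\|^2+\frac1{4\lambda}\|g\|^2.\tag{2}$$

For example, $(y-q/\lambda,\,q)$ is a $\lambda$-step for the linear function $\langle q,\cdot\rangle$.

> **Algorithm 1: Accelerated-PPDO**
>
> **Input:** $R,\lambda,\tau,\eta$. Use the $(\lambda,\mu)$-coefficients. Set $X_0=V_0=x_0$ and $H_0=\mathcal H(x_0)$.
>
> For $r=0,\dots,R-1$:
> 1. $Y_r=(1-\theta_r)X_r+\theta_rV_r$.
> 2. If $r\ge1$, set $H_r=\mathcal M_\eta\big(H_{r-1}+\nabla F(Y_r)\big)-\nabla F(Y_r)$.
> 3. Compute a $\lambda$-step $(Z_r,G_r)$ at $Y_r$ for
> $$\Psi_r(X):=\underbrace{F(X)-\tfrac\mu2\|X-Y_r\|^2+\langle H_r,X\rangle}_{\varphi_r(X)}+\tau\langle X,(I-\mathcal M_{1/2})X\rangle .$$
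> 4. $X_{r+1}=\mathcal M_\eta Z_r$.
> 5. $V_{r+1}=\mathcal M_\eta\big(B_rV_r+\mu a_{r+1}Y_r-a_{r+1}G_r\big)/B_{r+1}$.

> **Algorithm 2: Slide$(\varphi,p,\beta_0,\lambda,y)$**, for a convex $\beta_0$-smooth function $p$
>
> Set $\beta=\beta_0+\lambda$, $T=\lceil\sqrt{8\beta/\lambda}\,\rceil$, and $x_0=v_0=y$. Use the $(\beta,\lambda)$-coefficients.
>
> For $t=0,\dots,T-1$:
> 1. Form $y_t$ by (1), and set $q_t=\nabla p(y_t)+\lambda(y_t-y)$.
> 2. Compute a $\beta$-step $(x_{t+1},g_t)$ for $\varphi+\langle q_t,\cdot\rangle$ at $y_t$.
> 3. Form $v_{t+1}$ by (1).
>
> **Return** $\big(x_T,\ (\lambda+1/A_T)(y-v_T)\big)$.

Algorithm 2 returns a $\lambda$-step for $\varphi+p$ at $y$ (Lemma 4). We implement line 3 of Algorithm 1 by nesting two calls:

- The outer call has $\varphi=\varphi_r$, takes $p$ to be the penalty, and uses $\beta_0=3\tau$.
- Its line 2 is carried out by Slide$(0,\ \varphi_r+\langle q_t,\cdot\rangle,\ L,\ \beta,\ y_t)$. This inner call needs steps only for linear functions, and it involves no communication.

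All loop lengths are fixed in advance, so no stopping test is needed.

### 4.1 Convergence Analysis

Appendices B and C contain the proofs.

**Theorem 1.** Let Assumptions 1–3 hold, and run Algorithm 1 with
$$\max\{4\mu,\ \delta/\ell\}\le\lambda\le4\delta,\qquad\tau=\frac{8\delta^2}\lambda,\qquad\eta=\frac1{5000}\Big(\frac\lambda L\Big)^{3/2}.\tag{3}$$
Then $f(\bar x_R)-f(x^\star)\le D^2/(2A_R)$ for all $R\ge1$, and each iteration uses $\mathcal O(\ell/\sqrt{1-\rho})$ rounds.

**Strongly-convex Case:** If $\mu>0$ and $\lambda=\max\{4\mu,\delta/\ell\}$, then accuracy $\epsilon$ is reached within
$$\mathcal O\left(\frac1{\sqrt{1-\rho}}\Big(\sqrt{\frac{\delta\ell}\mu}+\ell\Big)\log\Big(2+\frac{\mu D^2}\epsilon\Big)\right)\ \text{rounds.}$$

**Convex Case:** If $\mu=0$, $\epsilon\le\delta D^2$, and $\lambda=\max\{\epsilon/D^2,\delta/\ell\}$, then accuracy $\epsilon$ is reached within
$$\mathcal O\left(\frac1{\sqrt{1-\rho}}\Big(\sqrt{\frac{\delta\ell D^2}\epsilon}+\ell\Big)\right)\ \text{rounds.}$$

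**Theorem 2.** In the setting of Theorem 1, each iteration uses $\mathcal O(\sqrt{L/\lambda})$ gradients per node. The total is $\mathcal O\big(\sqrt{L/\mu}\,\log(2+\mu D^2/\epsilon)\big)$ in the strongly convex case and $\mathcal O\big(\sqrt{LD^2/\epsilon}\big)$ in the convex case.

### 4.2 Discussion

**Communication Complexity:** Since $\mu\le\delta$, our bound is never worse in order than that of Accelerated-SPDO. For $\delta/\mu\ge\ell$, it is smaller by a factor of order $\log(eL/\mu)/\sqrt\ell$, which is at least $\sqrt{\log(eL/\mu)}$. Since $\delta\ell\le L$ and $\ell\le2\sqrt{L/\delta}$, it is also never worse than the bound of OPAPC, which is optimal without similarity. The bound of Accelerated-SPDO lacks this property when $\delta$ is close to $L$.

**Computational Complexity:** The totals in Theorem 2 are those of the accelerated gradient method on a single machine, and are optimal (Nesterov, 2018).

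## 5. Lower Bound

We use the span model of Scaman et al. (2017), extended with proximal steps.

**Definition 2 (Span Algorithm).** Let $x_0=0$. Node $i$ keeps a subspace $\mathcal S_i\subseteq\mathbb R^d$, initially spanned by $\nabla h_i(0)$. Between rounds, it may enlarge $\mathcal S_i$ any number of times by adjoining either of the following:

- $\nabla f_i(y)$, for $y\in\mathcal S_i$;
- the solution $x$ of $\nabla f_i(x)+\nu x=y$, for $y\in\mathcal S_i$ and $\nu\ge0$.

In a round, every node adds the subspaces of its neighbors to its own. The output is any point of $\sum_i\mathcal S_i$.

This class contains SONATA, Accelerated-SPDO, and Algorithm 1. It limits neither local computation nor the number of vectors in a message.

**Theorem 3.** For every $\Delta\ge1$ there is $C_\Delta>0$ with the following property. Let $0<\mu\le\delta\le L$ satisfy
$$\ell_-:=\min\Big\{\log\frac{L\mu^3}{\delta^4},\ \frac\delta\mu\Big\}\ge C_\Delta .$$
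Take any graph with maximum degree at most $\Delta$ and an even number $n\ge(L/\mu)^6$ of nodes. Then for every integer $K\ge0$ there are $d$ and functions $f_1,\dots,f_n$ satisfying Assumptions 1 and 2, with $x^\star\neq0$, such that the output $x$ of any span algorithm after $K$ rounds satisfies
$$f(x)-f(x^\star)\ge10^{-8}\mu\|x^\star\|^2\exp\Big(-C_\Delta K\sqrt{\frac\mu{\delta\ell_-}}\Big).$$

Appendix D contains the proof.

**Corollary 1.** Fix $\rho\in(0,1)$. Let $\ell$ be sufficiently large in terms of $\rho$, and suppose that
$$\ell\le\delta/\mu\le(L/\delta)^{1/4}\tag{4}$$
and $\epsilon\le10^{-16}\mu D^2$. Then the optimal worst-case communication complexity of span algorithms under Assumptions 1–3 is
$$\Theta\left(\sqrt{\frac\delta\mu\log\frac L\delta}\ \log\frac{\mu D^2}\epsilon\right),$$
with constants that depend only on $\rho$.

*Proof.* The upper bound is Theorem 1. Under (4), we have $\ell_-\ge(\ell-1)/4$. For fixed $\Delta\geq3$ and all large even $n$, there are $\Delta$-regular graphs whose nontrivial adjacency eigenvalues have modulus at most $2\sqrt{\Delta}$ (Friedman, 2008). If $\Delta\ge4/\rho^2$, the adjacency matrix divided by $\Delta$ satisfies Assumption 3. Apply Theorem 3 to such a graph. Finally, replace $f_i$ by $t^2f_i(\cdot/t)$, with $t$ chosen so that $\|x^\star\|=D$. ∎

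### 5.1 Discussion

**Idea of the Construction:** The instance is a chain of cells. Each cell acts like a spring of stiffness about $\delta/N$ and takes about $N$ rounds to cross, where $N\asymp\ell_-$. The solution decays over $\sqrt{\delta/(N\mu)}$ cells, so a constant factor of progress takes $\sqrt{N\delta/\mu}$ rounds.

Each node learns a new direction only together with a perturbation specific to that node. After $N$ rounds, its knowledge of the current cell involves only the perturbations of nearby nodes. We modify $f_i$ so that its gradients at such points reveal nothing new. At any given point, only a tiny fraction of the functions is modified, so the average similarity barely changes. The modification needs curvature exponential in $N$, which is why $N$ is logarithmic in $L$.

**Convex Case:** Take $\mu=10^9\epsilon/D^2$ in Theorem 3. If $\ell$ is large and this $\mu$ satisfies (4), we obtain the lower bound $\Omega(\sqrt{\delta\ell D^2/\epsilon})$ for convex problems. It matches Theorem 1 for fixed $\rho$.

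**Scope:** The factors $\sqrt\ell$ and $(1-\rho)^{-1/2}$ are each necessary, by Theorem 3 and Tian et al. (2022) respectively. We do not prove that their product is necessary, nor that Theorem 1 is tight outside (4). Theorem 3 concerns average similarity and says nothing new about $\delta_{\max}$. It also does not cover coordinate-wise operations, such as rounding or diagonal preconditioning.

## 6. Conclusion

Coupling the local subproblems by a consensus penalty reduces the logarithmic communication overhead of Accelerated-SPDO to the square root of a smaller logarithm, while the computation stays optimal. On large expanders and in the regime (4), no span algorithm can do better. Thus, unlike with a server, the number of rounds under average similarity must depend on $L$.

## Appendix A. Technical Lemmas

The lemmas in this appendix are variants of known facts (Scaman et al., 2017; Nesterov, 2018; Lan and Ouyang, 2022). We prove them in the form that we need.

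**Lemma 1.** Let $T_M$ be the Chebyshev polynomial of degree $M=\lceil\log(2/\eta)/\sqrt{1-\rho}\,\rceil$. Define $\mathcal M_\eta:=T_M(W/\rho)/T_M(1/\rho)$, or $\mathcal M_\eta:=W$ if $\rho=0$. Then $\mathcal M_\eta$ has the properties stated in Section 4.

*Proof.* The case $\rho=0$ is immediate, so let $\rho>0$. The operator is a polynomial in $W$ that takes the value $1$ at $1$. On vectors with zero mean, the spectrum of $W$ lies in $[-\rho,\rho]$, so the norm there is at most $1/T_M(1/\rho)$. For $0\le t<1$, we have $\cosh t\le e^{t^2}\le(1-t^2)^{-1}$. Hence $\operatorname{arccosh}(1/\rho)\ge\sqrt{1-\rho}$, and $T_M(1/\rho)\ge\frac12e^{M\sqrt{1-\rho}}\ge1/\eta$. ∎

**Lemma 2.** Let $\alpha_t:=a_{t+1}/A_{t+1}$. The $(\beta,\sigma)$-coefficients satisfy the following.

1. The sequence $\alpha_t$ is nonincreasing, $\theta_t\le\alpha_t\le1$, and $a_{t+1}/B_{t+1}=1/(2\beta\alpha_t)$.
2. $A_t\ge t^2/(8\beta)$ and $A_{t+1}\ge e^{\sqrt{\sigma/(2\beta)}}A_t$.
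3. If $\sigma\le\beta/4$, then $A_{t+1}\le4A_t$ for $t\ge1$.

*Proof.* The definition gives $\alpha_t^2=(\sigma+1/A_{t+1})/(2\beta)$. Together with $B_{t+1}\ge B_t$, this proves item 1.

For item 2, note that
$$\sqrt{A_{t+1}}-\sqrt{A_t}\ge\frac{a_{t+1}}{2\sqrt{A_{t+1}}}\ge\frac1{\sqrt{8\beta}}.$$
Also $A_t=(1-\alpha_t)A_{t+1}$ and $\alpha_t\ge\sqrt{\sigma/(2\beta)}$.

For item 3, let $t\ge1$. Then $\alpha_t^2=(1-\alpha_t)\alpha_{t-1}^2+\alpha_t\sigma/(2\beta)\le1-\frac78\alpha_t$, so $\alpha_t\le\frac34$. ∎

**Lemma 3.** Let sequences satisfy (1) with the $(\beta,\sigma)$-coefficients. Suppose that, for all $t<T$ and all $u$,
$$\Phi(u)\ge\Phi(x_{t+1})+\langle g_t,u-y_t\rangle+\frac{\|g_t\|^2}{4\beta}+\frac\sigma2\|u-y_t\|^2+\mathcal R_t(u),\tag{5}$$
where the $\mathcal R_t$ are real-valued functions. Then, for all $u$,
$$A_T\big(\Phi(x_T)-\Phi(u)\big)+\frac{B_T}2\|v_T-u\|^2+\sum_{t<T}\big(A_t\mathcal R_t(x_t)+a_{t+1}\mathcal R_t(u)\big)\le\frac12\|v_0-u\|^2.$$

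*Proof.* Write $a=a_{t+1}$ and $w=(B_tv_t+\sigma ay_t)/B_{t+1}$, so that $v_{t+1}=w-ag_t/B_{t+1}$. Expanding the square and using convexity of $\|\cdot-u\|^2$ gives
$$\frac{B_{t+1}}2\|v_{t+1}-u\|^2\le\frac{B_t}2\|v_t-u\|^2+\frac{\sigma a}2\|y_t-u\|^2+a\langle g_t,u-w\rangle+\frac{A_{t+1}}{4\beta}\|g_t\|^2.$$
The choice of $\theta_t$ gives $A_t(x_t-y_t)+a(w-y_t)=0$. Adding (5) at $x_t$ and at $u$, with weights $A_t$ and $a$, therefore yields
$$A_t\Phi(x_t)+a\Phi(u)\ge A_{t+1}\Phi(x_{t+1})+a\langle g_t,u-w\rangle+\frac{A_{t+1}}{4\beta}\|g_t\|^2+\frac{\sigma a}2\|u-y_t\|^2+A_t\mathcal R_t(x_t)+a\mathcal R_t(u).$$
Combine the two displays and sum over $t$. ∎

**Lemma 4.** Algorithm 2 returns a $\lambda$-step for $\varphi+p$ at $y$, and $T\le4\sqrt{\beta/\lambda}$.

*Proof.* The bound on $T$ follows from $\beta\ge\lambda$. The function $\tilde p:=p+\frac\lambda2\|\cdot-y\|^2$ has gradient $q_t$ at $y_t$, and for all $u$,
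$$\frac\lambda2\|u-y_t\|^2\le\tilde p(u)-\tilde p(y_t)-\langle q_t,u-y_t\rangle\le\frac\beta2\|u-y_t\|^2.$$
Use the left inequality at $u$ and the right one at $x_{t+1}$. The $\beta$-step in line 2 then gives (5) with $\Phi=\varphi+\tilde p$, $\sigma=\lambda$, and $\mathcal R_t=0$.

Apply Lemma 3, divide by $A_T$, and put $\nu:=\lambda+1/A_T$. We obtain
$$(\varphi+p)(u)\ge(\varphi+p)(x_T)+\frac\lambda2\|x_T-y\|^2+\frac\nu2\big(\|v_T-u\|^2-\|y-u\|^2\big).$$
With $g=\nu(y-v_T)$, the last term equals $\langle g,u-y\rangle+\|g\|^2/(2\nu)$. Lemma 2 gives $A_T\ge1/\lambda$, so $\nu\le2\lambda$, and (2) follows. ∎

## Appendix B. Proof of Theorem 1

Put $\kappa:=L/\lambda$. From (3) and $\ell\le L/\delta$, we have
$$\frac\lambda2\le\tau\le8L,\qquad\frac14\le\kappa\le\Big(\frac L\delta\Big)^2,\qquad\eta\le\frac1{625}.\tag{6}$$
The penalty in $\Psi_r$ is convex and $3\tau$-smooth. It vanishes on consensus vectors and is at least $\frac\tau2\|X^\perp\|^2$. The function $\varphi_r$ is convex and $L$-smooth. Hence Lemma 4 applies to both nested calls, and $\Psi_r$ is $25L$-smooth.

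Gossip preserves means. Therefore $H_r$ has mean zero and $\bar x_{r+1}=\bar z_r$. Moreover, the means $\bar x_r,\bar y_r,\bar v_r,\bar g_r$ satisfy (1) with $(\beta,\sigma)=(\lambda,\mu)$.

Define the errors
$$e_r:=\|H_r-\mathcal H(\bar y_r)\|,\qquad\xi_r:=\|X_r^\perp\|+\alpha_r\|V_r^\perp\|,\qquad\omega_r:=e_r+L\xi_r.$$
Note that $\omega_0=0$ and $\|Y_r^\perp\|\le\xi_r$. We will offset these errors with
$$s_r:=\lambda\|Z_r-Y_r\|+\|G_r^\perp\|+\|\Gamma_r\|,$$
where $\Gamma_0:=0$ and $\Gamma_r:=\nabla\Psi_r(\bar x_r)-G_r$ for $r\ge1$.

### B.1 Useful Lemmas

**Lemma 5.** The means satisfy (5) with $\Phi=f$ and
$$\mathcal R_r(u)=\frac\lambda4\|Z_r-Y_r\|^2+\frac{\|G_r^\perp\|^2}{8\lambda}+\frac{\|\nabla\Psi_r(u)-G_r\|^2}{50L}-\frac{32}\lambda\omega_r^2.$$

*Proof.* We omit the index $r$. The difference between the two sides of (2) for $\Psi$ is a nonnegative $25L$-smooth function. Such a function is at least its squared gradient norm divided by $50L$. Thus, for $u\in\mathbb R^d$,
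$$\Psi(u)\ge\Psi(Z)+\langle G,u-Y\rangle+\frac\lambda2\|Z-Y\|^2+\frac{\|G\|^2}{4\lambda}+\frac{\|\nabla\Psi(u)-G\|^2}{50L}.\tag{7}$$
The left side equals $f(u)-\frac\mu2\|u-Y\|^2$, which is at most $f(u)-\frac\mu2\|u-\bar y\|^2$.

By convexity, $F(Z)\ge f(\bar z)-\langle\mathcal H(\bar z),Z^\perp\rangle$. Hence
$$\begin{aligned}\Psi(Z)+\frac\mu2\|Z-Y\|^2&\ge f(\bar z)+\langle H-\mathcal H(\bar z),Z^\perp\rangle+\frac\tau2\|Z^\perp\|^2\\&\ge f(\bar z)-\frac{\|H-\mathcal H(\bar z)\|^2}{2\tau}\\&\ge f(\bar z)-\frac{e^2}\tau-\frac{\delta^2}\tau\|Z-Y\|^2.\end{aligned}$$
By (3), we have $\delta^2/\tau+\mu/2\le\lambda/4$. Next, Young's inequality gives
$$\langle G,u-Y\rangle+\frac{\|G\|^2}{4\lambda}\ge\langle\bar g,u-\bar y\rangle+\frac{\|\bar g\|^2}{4\lambda}+\frac{\|G^\perp\|^2}{8\lambda}-2\lambda\xi^2.$$
Insert these bounds into (7). Finally, (6) gives $e^2/\tau+2\lambda\xi^2\le32\omega^2/\lambda$. ∎

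**Lemma 6.** For $r\ge1$, we have $\omega_r\le21\eta\,\omega_{r-1}+9\eta\kappa(s_{r-1}+s_r)$.

*Proof.* Line 4 gives $\|X_r^\perp\|\le\eta(\|Z_{r-1}-Y_{r-1}\|+\xi_{r-1})$. Line 5 and item 1 of Lemma 2 give
$$\alpha_r\|V_r^\perp\|\le\eta\Big(\alpha_{r-1}\|V_{r-1}^\perp\|+\|Y_{r-1}^\perp\|+\frac{\|G_{r-1}^\perp\|}{2\lambda}\Big).$$
Adding these bounds, we obtain
$$L\xi_r\le\eta(3L\xi_{r-1}+\kappa s_{r-1}).\tag{8}$$

Line 2 can be rewritten as
$$H_r-\mathcal H(\bar y_r)=\mathcal M_\eta\big(H_{r-1}-\mathcal H(\bar y_r)\big)-(I-\mathcal M_\eta)\big(\nabla F(Y_r)-\nabla F(\bar y_r)\big).$$
Therefore $e_r\le\eta\|H_{r-1}-\mathcal H(\bar y_r)\|+2L\xi_r$. We bound the norm on the right by the triangle inequality along
$$H_{r-1},\quad\mathcal H(\bar y_{r-1}),\quad\mathcal H(\bar x_r),\quad H_r,\quad\mathcal H(\bar y_r).$$

- The first distance is $e_{r-1}$, and the last is $e_r$.
- The second is at most $\delta\|\bar z_{r-1}-\bar y_{r-1}\|\le\kappa s_{r-1}$.
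- The third is at most $s_r+\mu\xi_r$, because $\Gamma_r^\perp=H_r-\mathcal H(\bar x_r)+\mu Y_r^\perp-G_r^\perp$.

Since $\eta\le\frac12$ and $\mu\le L$, it follows that
$$e_r\le2\eta(e_{r-1}+\kappa s_{r-1}+s_r)+6L\xi_r.$$
Add $L\xi_r$ to both sides, and use (8) and $2\le9\kappa$. ∎

### B.2 Main Proof

For a sequence $w$, write $|w|^2:=\sum_{r<R}A_{r+1}w_r^2$. By item 3 of Lemma 2, delaying a sequence by one index multiplies this norm by at most $2$. Lemma 6 and $\omega_0=0$ thus give $|\omega|\le42\eta|\omega|+27\eta\kappa|s|$. Consequently,
$$|\omega|\le54\eta\kappa|s|.$$

For $r\ge1$ we have $A_r\ge A_{r+1}/4$, and $\Gamma_0=0$. Hence, for every $r$,
$$\frac{A_r\mathcal R_r(\bar x_r)+a_{r+1}\mathcal R_r(x^\star)}{A_{r+1}}\ge\frac{(\lambda\|Z_r-Y_r\|)^2}{4\lambda}+\frac{\|G_r^\perp\|^2}{8\lambda}+\frac{\|\Gamma_r\|^2}{200L}-\frac{32\omega_r^2}\lambda\ge\frac{s_r^2}{256L}-\frac{32\omega_r^2}\lambda.$$
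The last step uses the Cauchy–Schwarz inequality and $12\lambda+200L\le256L$. The sum of the remainders in Lemma 3 is therefore at least
$$\frac{|s|^2}{256L}\big(1-8192\cdot54^2\,\eta^2\kappa^3\big).$$
This is nonnegative, because $\eta^2\kappa^3=5000^{-2}$ and $8192\cdot54^2<5000^2$. Lemmas 3 and 5 now give $f(\bar x_R)-f(x^\star)\le D^2/(2A_R)$.

**Rounds per iteration.** There are at most three calls to $\mathcal M_\eta$, and $\log(2/\eta)=\mathcal O(\ell)$ by (6). The outer call to Slide has $\beta=3\tau+\lambda\le5\tau$. It therefore applies $\mathcal M_{1/2}$ at most $4\sqrt{5\tau/\lambda}\le26\delta/\lambda\le26\ell$ times. The total is $\mathcal O(\ell/\sqrt{1-\rho})$ rounds.

**Number of iterations.** If $\mu>0$, item 2 of Lemma 2 gives $A_r\ge1/\mu$ at $r=\lceil\sqrt{8\lambda/\mu}\,\rceil$, followed by geometric growth. If $\mu=0$, it gives $A_R\ge R^2/(8\lambda)$. It thus suffices to take
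$$R=\mathcal O\Big(\sqrt{\lambda/\mu}\,\log(2+\mu D^2/\epsilon)\Big)\qquad\text{or}\qquad R=\mathcal O\Big(\sqrt{\lambda D^2/\epsilon}\Big),\tag{9}$$
respectively. Substituting the stated values of $\lambda$ completes the proof. ∎

## Appendix C. Proof of Theorem 2

The outer call to Slide has at most $4\sqrt{\beta/\lambda}$ iterations, where $\beta=3\tau+\lambda\le28L$. Each inner call evaluates $\nabla F$ at most $4\sqrt{(L+\beta)/\beta}$ times. Line 2 of Algorithm 1 needs one more evaluation. One iteration therefore costs at most $1+16\sqrt{29L/\lambda}$ gradients per node. Multiplying by (9) gives the totals. ∎

## Appendix D. Proof of Theorem 3

The symbols introduced in this appendix are local to it, and norms are ordinary Euclidean norms. For an integer $N\ge2$, put
$$b=(\Delta+1)^N,\qquad\vartheta=\frac1{2bN^2},\qquad c=\frac\delta{8N},\qquad\Lambda=\frac{\delta^2N^2}{\vartheta^2\mu},$$
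$$\gamma=\frac{\vartheta\mu}{16N},\qquad\zeta=\frac{\vartheta\mu}{64\Lambda},\qquad L_1=\frac{13N\Lambda^2}\gamma=\frac{208N^6}{\vartheta^5}\cdot\frac{\delta^4}{\mu^3}.$$
Then $2L_1\le e^{C'N}\delta^4/\mu^3$ for some $C'$ that depends only on $\Delta$. Take $N=\lfloor c'\ell_-\rfloor$, where $c'=c'(\Delta)>0$ is small enough that
$$2L_1\le L\qquad\text{and}\qquad c/\mu\ge784^2.\tag{10}$$
If $C_\Delta\ge2/c'$, then indeed $N\ge2$. We will also use the bounds $b\le1/\zeta\le L/\mu$ and $L/\mu\ge64$, which follow from the definitions and (10).

Let $\mathcal B_i(t)$ be the set of nodes within distance $t$ of node $i$. For $t\le N$, it has at most $b$ elements.

### D.1 A Single Cell

Index $s\in\mathbb R^{N+1}$ by $0,\dots,N$, and let $e_0,\dots,e_N$ be the unit vectors. Let $s^{[k]}$ be $s$ with the coordinates beyond $k$ set to zero. Put $w_0=w_N=1$, and $w_k=\sqrt N$ for $0<k<N$. Define the closed convex cone
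$$\mathcal C:=\{s:\ w_0s_0\ge w_1s_1\ge\dots\ge w_Ns_N\ge0\}.$$
For each node $i$, define $u_i\in\mathbb R^{N+1}$ by
$$\langle u_i,s\rangle:=\sum_{0\le k<N,\ k\equiv i\ (\mathrm{mod}\ 2)}(w_ks_k-w_{k+1}s_{k+1}).$$
The vector $u_i$ depends only on the parity of $i$. Moreover, $\|u_i\|\le N$ and $u_1+u_2=e_0-e_N$.

Truncation at $k$ preserves the differences with index below $k$, and sets those with index above $k$ to zero. Hence, for $s\in\mathcal C$ and $k<N$ with $k\not\equiv i\pmod 2$,
$$s^{[k]}\in\mathcal C\qquad\text{and}\qquad0\le\langle u_i,s^{[k]}\rangle\le\langle u_i,s\rangle.\tag{11}$$

A *cell* is a vector $z=(z^0,z^1,\dots,z^n)$ in $\mathcal Z:=(\mathbb R^{N+1})^{n+1}$. The block $z^0$ is shared, and $z^i$ is specific to node $i$. Define $T_iz:=z^0+z^i/N$ and
$$g_i(z):=\frac c2\langle u_i,T_iz\rangle^2+\frac\Lambda2\operatorname{dist}(z^0,\mathcal C)^2+\frac\mu2\|z\|^2.$$
This function is convex, and it is $2\Lambda$-smooth because $2cN^2+\mu\le\Lambda$. It vanishes at $0$ together with its gradient, so $0\le g_i(z)\le\Lambda\|z\|^2$.

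For $0\le t\le N-2$, let $k_i(t)$ be the element of $\{t,t+1\}$ whose parity differs from that of $i$. Define
$$U_i^t:=\operatorname{span}\{T_j^\top e_k:\ j\in\mathcal B_i(t),\ k\le k_i(t)\},\qquad U_i^{N-1}:=\mathcal Z.$$
Let $P_i^t$ be the orthogonal projection onto $U_i^t$. By construction,
$$U_j^t\subseteq U_i^{t+1}\quad\text{for }j\in\mathcal B_i(1)\text{ and }t\le N-2.\tag{12}$$

Call node $i$ *typical for $z$* if $\sum_{j\in\mathcal B_i(N)}\|z^j\|^2\le\zeta^2\|z\|^2$. Each $j$ lies in at most $b$ of these balls. Hence, for each $z$, at most $b/\zeta^2$ nodes are not typical.

**Lemma 7.** If $i$ is typical for $z$ and $t\le N-2$, then $g_i(P_i^tz)\le g_i(z)-2\gamma N\|z\|^2$.

*Proof.* Write $P=P_i^t$, $k=k_i(t)$, $\mathcal B=\mathcal B_i(t)$, and $s=z^0$.

First suppose that $z^j=0$ for all $j\in\mathcal B_i(N)$. Then $T_jz=s$ for $j\in\mathcal B$. Since $T_jT_{j'}^\top=(1+N^{-2}\mathbf 1_{j=j'})I$, the normal equations give
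$$Pz=\frac1{|\mathcal B|+N^{-2}}\sum_{j\in\mathcal B}T_j^\top s^{[k]}.$$
Put $\varkappa:=|\mathcal B|/(|\mathcal B|+N^{-2})$, so that $\varkappa\le1-\vartheta$. Then
$$T_iPz=s^{[k]},\qquad(Pz)^0=\varkappa s^{[k]},\qquad\|Pz\|^2=\langle Pz,z\rangle=\varkappa\|s^{[k]}\|^2.$$

Let $q$ be the projection of $s$ onto $\mathcal C$, and let $r:=\|s-q\|$. Note that $\|q\|\le\|s\|$. By (11), $\operatorname{dist}(\varkappa s^{[k]},\mathcal C)\le\varkappa r$. Again by (11),
$$\langle u_i,s^{[k]}\rangle^2-\langle u_i,s\rangle^2\le\big(\langle u_i,s^{[k]}\rangle^2-\langle u_i,q^{[k]}\rangle^2\big)+\big(\langle u_i,q\rangle^2-\langle u_i,s\rangle^2\big)\le4N^2r\|s\|.$$
Therefore
$$g_i(z)-g_i(Pz)\ge\frac{\vartheta\Lambda}2r^2+\frac{\vartheta\mu}2\|z\|^2-2cN^2r\|z\|\ge\frac{\vartheta\mu}4\|z\|^2.$$
The last step uses the AM–GM inequality and $\vartheta\sqrt{\Lambda\mu/2}=\delta N/\sqrt2\ge2cN^2$.

In general, let $z'$ be $z$ with the blocks $z^j$, $j\in\mathcal B_i(N)$, set to zero. Then $\|z-z'\|\le\zeta\|z\|$ and $\|z'\|^2\ge\frac34\|z\|^2$. The function $g_i-g_i\circ P$ is $4\Lambda\|z\|$-Lipschitz on the ball of radius $\|z\|$. Hence
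$$g_i(z)-g_i(Pz)\ge\Big(\frac{3\vartheta\mu}{16}-4\Lambda\zeta\Big)\|z\|^2=\frac{\vartheta\mu}8\|z\|^2=2\gamma N\|z\|^2.\qquad∎$$

### D.2 Making the Subspaces Invariant

We now take a smoothed maximum of the functions $g_i\circ P_i^t$. The smoothing is a scale-invariant version of that of Nesterov (2005). For a probability vector $p=(p_0,\dots,p_{N-1})$, put
$$\pi(p):=\gamma\Big(\sum_t(N-1-t)p_t+\frac{1-\|p\|^2}2\Big)\in[0,\gamma N],$$
and define
$$\tilde g_i(z):=\max_p\Big\{\sum_tp_t\,g_i(P_i^tz)+\pi(p)\|z\|^2\Big\}.$$

**Lemma 8.** The following statements hold.

1. The function $\tilde g_i$ is convex and $L_1$-smooth. Also $\tilde g_i\ge g_i$, $\tilde g_i(0)=0$, and $\nabla\tilde g_i(0)=0$.
2. The map $\nabla\tilde g_i$ sends each $U_i^t$ into itself.
3. If $z\ne0$ and $i$ is typical for $z$, then $\tilde g_i=g_i$ in a neighborhood of $z$.
4. With $E_i:=\nabla\tilde g_i-\nabla g_i$, we have $\frac1n\sum_i\|E_i(z)-E_i(z')\|^2\le(\delta/8)^2\|z-z'\|^2$ for all $z,z'$.

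*Proof.* For $z\ne0$, define the scores
$$\psi_t(z):=\frac{g_i(P_i^tz)}{\gamma\|z\|^2}+N-1-t.$$
The maximizer $p(z)$ is unique and equals the Euclidean projection of $\psi(z)$ onto the simplex. So $p_t(z)=\max\{\psi_t(z)-\nu,0\}$ for some $\nu\in\mathbb R$. Since no entry of $p(z)$ exceeds $1$,
$$p_t(z)=0\quad\text{whenever }\psi_t(z)\le\psi_{t'}(z)-1\text{ for some }t'.\tag{13}$$

We also use an elementary fact, proved by restricting to segments. If a continuous map on $\mathcal Z$ has pointwise Lipschitz constant at most $M$ at every $z\ne0$, then it is $M$-Lipschitz.

*Item 1.* The function $\tilde g_i$ is a maximum of convex functions. The choice $p_{N-1}=1$ has $\pi(p)=0$ and gives $\tilde g_i\ge g_i$. Since $0\le\tilde g_i(z)\le(\Lambda+\gamma N)\|z\|^2$, the value and the gradient vanish at $0$. For $z\ne0$, Danskin's theorem gives
$$\nabla\tilde g_i(z)=\Theta(p(z),z),\qquad\Theta(p,z):=\sum_tp_tP_i^t\nabla g_i(P_i^tz)+2\pi(p)z.\tag{14}$$
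Using $2\gamma N\le\Lambda$, we have three bounds.

- For fixed $p$, the map $\Theta(p,\cdot)$ is $3\Lambda$-Lipschitz and vanishes at $0$. In particular, $\nabla\tilde g_i$ is continuous at $0$.
- For fixed $z$, the map $\Theta(\cdot,z)$ is $3\Lambda\sqrt N\|z\|$-Lipschitz on the simplex, because $|\partial\pi/\partial p_t|\le\gamma N$.
- We have $\|\nabla\psi_t(z)\|\le4\Lambda/(\gamma\|z\|)$. So $p(\cdot)$ has pointwise Lipschitz constant at most $4\Lambda\sqrt N/(\gamma\|z\|)$.

Thus $\nabla\tilde g_i$ has pointwise Lipschitz constant at most $3\Lambda+12N\Lambda^2/\gamma\le L_1$.

*Item 2.* Let $0\ne z\in U_i^t$ and $t'>t$. By (12), $P_i^{t'}z=z=P_i^tz$, so $\psi_{t'}(z)\le\psi_t(z)-1$. By (13), $p_{t'}(z)=0$. All remaining terms in (14) lie in $U_i^t$.

*Item 3.* Lemma 7 gives $\psi_{N-1}(z)-\psi_t(z)\ge2N-(N-1)>1$ for every $t\le N-2$. These differences remain above $1$ near $z$. There, (13) forces $p_{N-1}=1$.

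*Item 4.* Fix $z\ne0$. By item 3, all but at most $b/\zeta^2$ of the maps $E_i$ vanish near $z$. Each of the others is $L$-Lipschitz, since $L_1+2\Lambda\le2L_1\le L$. So the map $n^{-1/2}(E_i)_i$ has pointwise Lipschitz constant at most
$$L\sqrt{\frac b{\zeta^2n}}\le L\Big(\frac L\mu\Big)^{-3/2}=\mu\sqrt{\frac\mu L}\le\frac\delta8.\qquad∎$$

### D.3 The Hard Instance

Put
$$m:=\big\lfloor\sqrt{c/\mu}/784\big\rfloor,\qquad J_0:=\lfloor K/(N-1)\rfloor+2,\qquad J:=J_0+m.$$
By (10), $m\ge1$, and so $m\ge\sqrt{c/\mu}/1568$.

The variable is $x=(z_1,\dots,z_J)\in\mathcal Z^J$. Let $o_j:=(z_j^0)_N$ be the *output* of cell $j$, and set $o_0:=1$. Define the links
$$l_{i1}(x):=1-(z_1^0)_0,\qquad l_{ij}(x):=o_{j-1}-(T_iz_j)_0\quad(j\ge2),$$
and the local functions
$$f_i(x):=\sum_{j=1}^J\Big(\frac\mu2\|z_j\|^2+\tilde g_i(z_j)+\frac c2\,l_{ij}(x)^2\Big).$$

**Lemma 9.** These functions satisfy Assumptions 1 and 2, and $\nabla h_i(0)=0$.

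*Proof.* For fixed $i$, different links involve disjoint coordinates, so $\sum_j\frac c2l_{ij}^2$ is $3c$-smooth. Hence $f_i$ is $\mu$-strongly convex and has smoothness at most $\mu+L_1+3c\le2L_1\le L$. Only the first link contributes to $\nabla f_i(0)$, and that link does not depend on $i$.

A variance is at most the second moment about any fixed vector. So it suffices to check the inequality in Assumption 2 with $h_i$ replaced by $f_i-f_{\rm ref}$, for one common function $f_{\rm ref}$. Let $\hat u:=(u_1,0,\dots,0)\in\mathcal Z$, and take
$$f_{\rm ref}(x):=\sum_j\Big(\mu\|z_j\|^2+\frac c2\langle\hat u,z_j\rangle^2+\frac\Lambda2\operatorname{dist}(z_j^0,\mathcal C)^2\Big).$$
Since $u_1+u_2=e_0-e_N$ and $\|u_i\|\le N$, we can write $T_i^\top u_i=\pm(\hat u+v_i)$ with $\|v_i\|^2\le3$. The difference $f_i-f_{\rm ref}$ is a sum of three parts.

- The first is, in each cell, a quadratic with Hessian $c\big((\hat u+v_i)(\hat u+v_i)^\top-\hat u\hat u^\top\big)$. Its norm is at most $c(2\sqrt3N+3)\le5cN$.
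- The second is the sum of the link terms, with smoothness at most $3c\le2cN$.
- The third is $\sum_j(\tilde g_i-g_i)(z_j)$. Summing item 4 of Lemma 8 over the cells shows that it contributes at most $\delta/8$.

By Minkowski's inequality, the similarity constant is at most $7cN+\delta/8=\delta$. ∎

**Lemma 10.** After $K$ rounds, the output of any span algorithm vanishes in all cells $j>J_0$.

*Proof.* For $0\le r\le K$, write $r=q(N-1)+t$ with $0\le t\le N-2$. Define
$$S_i^r:=\mathcal Z^{q+1}\times U_i^t\times\{0\}^{J-q-2}.$$
We claim that $\nabla f_i$ maps $S_i^r$ into itself. For the terms $\tilde g_i(z_j)$, this follows from Lemma 8. For the links there are three cases.

- Links with $j\le q+1$ involve only the first $q+1$ cells.
- The gradient of link $q+2$ has a component in cell $q+1$, and a multiple of $T_i^\top e_0\in U_i^t$ in cell $q+2$.
- Later links vanish on $S_i^r$, because $k_i(t)<N$ implies $o_{q+2}=0$. So the gradients of their squares vanish.

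Next, let $y\in S_i^r$ and $\nu\ge0$, and minimize $f_i+\frac\nu2\|\cdot\|^2-\langle y,\cdot\rangle$ over $S_i^r$. At the minimizer, the gradient lies in $S_i^r$ and is orthogonal to $S_i^r$, so it is zero. Hence the unique solution of $\nabla f_i(x)+\nu x=y$ lies in $S_i^r$. Local operations therefore never leave $S_i^r$.

By (12), $S_j^r\subseteq S_i^{r+1}$ for $j\in\mathcal B_i(1)$ and $r<K$. The initial subspaces are $\{0\}$ by Lemma 9. Induction gives $\mathcal S_i\subseteq S_i^r$ after $r$ rounds. ∎

**Lemma 11.** The outputs of $x^\star$ satisfy $o_j^\star\ge2^{-\lceil j/m\rceil}$ for $j\le J$. Moreover, $\|x^\star\|^2\le21952\,m$.

*Proof.* Write $f=\sum_j\phi_j$, where $\phi_j$ is the average over $i$ of the $j$-th summand of $f_i$. Each $\phi_j$ is nonnegative and depends only on $o_{j-1}$ and $z_j$.

*A lower bound on $\phi_j$.* Let $\bar l$ and $\bar d$ be the averages over $i$ of $l_{ij}$ and $\langle u_i,T_iz_j\rangle$, and let $s=z_j^0$. Exactly half of the nodes have each parity, and $\frac1n\sum_i\|z_j^i\|\le\|z_j\|/\sqrt n$. Hence
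$$|\bar l-(o_{j-1}-s_0)|\le\frac{\|z_j\|}{\sqrt n},\qquad|2\bar d-(s_0-o_j)|\le\frac{2\|z_j\|}{\sqrt n}.$$
By the Cauchy–Schwarz inequality,
$$(o_{j-1}-o_j)^2\le14\Big(\bar l^{\,2}+\bar d^{\,2}+\frac{\|z_j\|^2}n\Big)\le\frac{28}c\,\phi_j.\tag{15}$$
The second inequality uses Jensen's inequality, $\tilde g_i\ge g_i$, and $n\ge c/\mu$.

*An upper bound on the tail.* Let $s^\circ:=(1/w_k)_k$. Then $s^\circ\in\mathcal C$, $\|s^\circ\|^2\le3$, and $\langle u_i,s^\circ\rangle=0$ for all $i$. At $z_j=(ts^\circ,0,\dots,0)$ with $t\ge0$, every node is typical. By Lemma 8, at this point
$$o_j=t\qquad\text{and}\qquad\phi_j\le3\mu t^2+\frac c2(o_{j-1}-t)^2.$$

Suppose that $o_j^\star\ge0$, and put $m':=\lceil\sqrt{c/\mu}\,\rceil$. For every $r\ge1$ with $j+r\le J$, replace cell $j+r$ of $x^\star$ by such a point with $t=o_j^\star\max\{1-r/m',0\}$. This leaves $\phi_1,\dots,\phi_j$ unchanged. Optimality of $x^\star$ therefore gives
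$$\sum_{j'>j}\phi_{j'}(x^\star)\le\Big(3\mu m'+\frac c{2m'}\Big)(o_j^\star)^2\le7\sqrt{c\mu}\,(o_j^\star)^2.\tag{16}$$

*Conclusion.* Let $1\le r\le m$ and $j+r\le J$. The Cauchy–Schwarz inequality, (15), and (16) yield
$$(o_j^\star-o_{j+r}^\star)^2\le196\,m\sqrt{\mu/c}\,(o_j^\star)^2\le\tfrac14(o_j^\star)^2.$$
So $o_{j+r}^\star\ge o_j^\star/2$, and the first claim follows by induction from $o_0=1$. Taking $j=0$ in (16) gives $\frac\mu2\|x^\star\|^2\le7\sqrt{c\mu}$. Hence $\|x^\star\|^2\le14\sqrt{c/\mu}\le21952\,m$. ∎

### D.4 Main Proof

The instance is admissible by Lemma 9, and $x^\star\ne0$ by Lemma 11. Let $x$ be the output after $K$ rounds. Strong convexity and Lemmas 10 and 11 give
$$f(x)-f(x^\star)\ge\frac\mu2\sum_{j=J_0+1}^{J_0+m}(o_j^\star)^2\ge\frac{\mu m}2\,4^{-J_0/m-2}\ge\frac{\mu m}{512}\,4^{-\frac K{(N-1)m}}\ge10^{-8}\mu\|x^\star\|^2\,4^{-\frac K{(N-1)m}}.$$
Finally,
$$(N-1)m\ge\frac N{3136}\sqrt{\frac\delta{8N\mu}}\qquad\text{and}\qquad N\ge\frac{c'\ell_-}2.$$
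So $(N-1)m$ is at least a constant multiple of $\sqrt{\delta\ell_-/\mu}$, with a constant that depends only on $\Delta$. Choosing $C_\Delta$ large enough proves Theorem 3. ∎
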